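\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,float}
\usepackage[authoryear]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{rmk}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\eps}{\varepsilon}
\newcommand{\qm}{q_{\min}}
\newcommand{\txi}{\widetilde\xi}

\title{Robust Log-Contrast Regression for Zero-Inflated Microbiome Data with
Leverage Points: Statistical and Computational Limits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Microbiome count tables consist mostly of zeros, and some samples may be corrupted in
both the counts and the response. In regression with $s$ active covariates, known
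polynomial-time methods for such leverage points need either order $s^2$ samples or a
vanishing corruption fraction, of order $s^{-1/2}$ when the sample size is nearly linear
in $s$. In this paper, we show that zeros change this trade-off, and we determine the
new one up to logarithmic factors. Our estimator calibrates sample weights to reference
marginals of the taxa by a linear program and then fits a weighted Huber--Lasso. With
order $s\log p$ samples it tolerates an adversarial fraction of order
$\min\{1,d^{-1/2}\}$, where $d$ is the expected number of active taxa present in one
sample. Taxa may be dependent and have unequal prevalences, and the errors need no
moments. For independent taxa of prevalence $q$ and corruption fraction $\eps$, a
polynomial-time refinement attains, up to logarithms, the prevalence-weighted risk
$s/n+\eps\min\{1,\eps/q\}+s\min\{\eps^2q,\eps/\sqrt n\}$ whenever this is small. We prove
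that no estimator avoids the first two terms and that no statistical query algorithm
with polynomially many queries avoids the third. Hence the statistical--computational
gap closes, up to logarithms, exactly when $qs\max\{q,\eps\}\lesssim1$. We also prove
that the gain is lost if the prevalences are known only up to a factor of two.
\end{abstract}

\section{Introduction}

Sequencing describes a microbial community through the relative abundances of its taxa.
The standard way to relate these compositions to a host trait is the log-contrast model
of \citet{AB84}. \citet{Lin14} combined it with the Lasso, and \citet{Shi16} imposed one
zero-sum constraint on each subcomposition.

In practice, two features complicate the analysis. Most taxa are absent from most
samples, and their zeros are replaced by a pseudocount. In addition, some samples are
mislabeled or contaminated. \citet{HXX26} address the second problem with a constrained
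Huber--Lasso. Their error bound concerns outlying responses, but their experiments also
include \emph{leverage points}, that is, samples whose counts are corrupted. This raises
a question. How many leverage points can a computationally efficient method withstand
on a design of this kind?

For general sparse regression the answer is discouraging. With $s$ active covariates
among $p$ and order $s\log p$ samples, exhaustive search tolerates a constant fraction
of corrupted samples. The polynomial-time guarantees known to us require a fraction of
order at most $s^{-1/2}$, and for Gaussian designs there is strong evidence that this
cannot be improved \citep{BB20}.

In this paper, we show that the zeros lower this barrier. Under the zero-sum constraint,
the dense matrix of log-compositions acts on the coefficients exactly as a sparse matrix
does. Let $q_j$ be the prevalence of taxon $j$, let $S$ be the active set, and let
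$d=\sum_{j\in S}q_j$. When a fraction $\eps$ of the $n$ samples is replaced adversarially,
a linear program followed by a weighted Huber--Lasso attains the risk
\[
 \frac{s\log p}{n}+\eps\log(1/\eps)\min\Big\{1,\frac{\eps}{\qm}\Big\}+\eps^2d
\]
whenever this quantity is small (Theorem~\ref{thm:upper}). The risk is a capped,
prevalence-weighted squared error defined in \eqref{eq:loss}. Thus the familiar term
$\eps^2s$ becomes $\eps^2d$. In particular, if a sample contains a bounded number of active
taxa on average, a constant fraction of leverage points is tolerated in polynomial time
with order $s\log p$ samples.

We then determine the whole trade-off for independent taxa of common prevalence $q$. Up to
logarithms, it is
\begin{equation}\label{eq:tradeoff}
 \underbrace{\frac sn+\eps\min\Big\{1,\frac\eps q\Big\}}_{\text{necessary for every estimator}}
 \;+\;\underbrace{s\min\Big\{\eps^2q,\frac{\eps}{\sqrt n}\Big\}}_{\text{necessary for statistical query algorithms}} .
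\end{equation}
Once the last term exceeds a constant, statistical query algorithms do essentially no
better than the zero estimator (Theorems~\ref{thm:minimax} and~\ref{thm:sq}). Our method
uses marginal information about each taxon, which a clean cohort without responses can
supply. Theorem~\ref{thm:sq} shows that some information of this kind is necessary.

The paper proceeds as follows. Section~\ref{sec:model} reviews earlier work and sets up
the model. Section~\ref{sec:alg} describes the estimator, and Section~\ref{sec:upper}
proves its error bound. Section~\ref{sec:lower} proves the lower bounds, and
Section~\ref{sec:concl} concludes.

\section{Log-Contrast Regression with Zeros and Leverage Points}\label{sec:model}

\subsection{Log-Contrast Regression with a Pseudocount}

Let $W_{ij}$ be the count of taxon $j$ in sample $i$, and let $c_0\in(0,1)$ be the
pseudocount. After zero replacement and normalization, the log-composition is
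\[
 z_{ij}=X_{ij}-\log\sum_{k=1}^pe^{X_{ik}},\qquad\text{where}\quad
 X_{ij}:=\log\frac{\max\{W_{ij},c_0\}}{c_0}.
\]
The taxa are partitioned into subcompositions, each with at least two members. Let
$\mathcal B$ be the space of vectors that sum to zero on every subcomposition. For
$\beta\in\mathcal B$ we have $z_i^\top\beta=X_i^\top\beta$, so the log-contrast model is
\begin{equation}\label{eq:model}
 y_i=\beta_0+z_i^\top\beta^*+e_i=\beta_0+X_i^\top\beta^*+e_i,\qquad\beta^*\in\mathcal B.
\end{equation}
Note that $X_{ij}=0$ exactly when $W_{ij}=0$. We write $S$ for the support of $\beta^*$ and
assume $|S|\le s$, with $s\ge1$. Like \citet{HXX26}, we regard the processed counts as the
covariates. Regression on latent abundances is a different problem, studied by
\citet{SZZ22}.

\subsection{Robust Sparse Regression}

Robust fits of \eqref{eq:model} have been based on mean shifts \citep{MM22} and on trimming
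\citep{MF21}. For $\beta_0=0$, \citet{HXX26} study
\begin{equation}\label{eq:hxx}
 \min_{\beta\in\mathcal B}\Big\{\frac1n\sum_{i=1}^nh_\tau(y_i-z_i^\top\beta)+\lambda\|\beta\|_1\Big\},
 \qquad
 h_\tau(t)=\begin{cases}t^2/2,&|t|\le\tau,\\ \tau|t|-\tau^2/2,&|t|>\tau.\end{cases}
\end{equation}
When only responses are corrupted, estimators of this type are well understood
\citep{DT19,KP19,DGKPX26}.

Corrupted covariates are harder. \citet{CCM13} tolerate a fraction of order $s^{-1/2}$, up
to logarithms, at a nearly linear sample size. A constant fraction is tolerated with
roughly $s^2$ samples by \citet{BDLS17}, \citet{LSLC20}, \citet{SF22} and \citet{LN24}.
For Gaussian designs, \citet{BB20} derive the necessity of $s^2$ samples from a variant of
the planted clique conjecture. These upper bounds assume Gaussian, sub-Gaussian or
bounded-kurtosis covariates, whereas a taxon of prevalence $q$ has kurtosis of order
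$1/q$. For sparse random designs, \citet{KKMR22} show that most coefficients remain
identifiable after an adversary \emph{erases} rows. Their result is
information-theoretic and does not cover forged rows.

\subsection{Contamination and Loss}

Fix $0<\eps\le1/4$. An adversary who sees all the data replaces at most $\eps n$ pairs
$(W_i,y_i)$ by arbitrary values. If $\eps$ is well above $q_j$, it can remove every sample
that contains taxon $j$, so bounded Euclidean error is impossible in general. We
therefore cap the contribution of each taxon at the noise scale $\tau$ and use
\begin{equation}\label{eq:loss}
 L(\beta,\beta^*):=\sum_{j=1}^pq_j\min\Big\{\frac{(\beta_j-\beta_j^*)^2}{\tau^2},\,1\Big\}.
\end{equation}
The function $\sqrt L$ is a metric. If $L<\qm:=\min_jq_j$, no cap is active and $L$ is an
ordinary weighted squared error. If all active coefficients exceed $2\tau$ in magnitude,
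then $L$ bounds the total prevalence of the taxa misclassified by thresholding at $\tau$,
and the zero estimator has loss $d$.

\section{The Calibrated Huber--Lasso}\label{sec:alg}

\subsection{Preliminaries}

Let $n=2N$. We remove the intercept and symmetrize the errors by differencing:
\[
 \xi_i=X_{2i}-X_{2i-1},\qquad g_i=e_{2i}-e_{2i-1},\qquad
 u_i=y_{2i}-y_{2i-1}=\xi_i^\top\beta^*+g_i .
\]
The observed differences $(\txi_i,\widetilde u_i)$ equal $(\xi_i,u_i)$ outside a set $O$ with
$|O|\le2\eps N$. We write $\PP_N$ for the average over the $N$ \emph{clean} differences, and
\[
 \ell=\frac{\log p}{n},\qquad\delta_j=\sqrt{q_j\ell},\qquad q(T)=\sum_{j\in T}q_j,\qquad
 \|v\|_a=\sum_ja_j|v_j|\quad(a\in[0,\infty)^p).
\]
Let $\E^\circ$ denote either the expectation under the law of $\xi_1$ or the average over $N$
differences from a clean reference sample of counts with that law. The results hold for
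both choices.

\subsection{Calibration Weights and the Algorithm}

We seek weights $w\in[0,1]^N$ satisfying the linear constraints
\begin{equation}\label{eq:cal1}
 \sum_i(1-w_i)\le2\eps N,\qquad
 \frac1N\sum_iw_i|\txi_{ij}|\le\E^\circ|\xi_{\cdot j}|+A\delta_j\quad(1\le j\le p),
\end{equation}
where $A$ is a constant. Under \eqref{eq:cal1}, forged rows can put mass in a column only
to the extent that clean rows have lost mass in it. Since clean rows are sparse, the lost
mass is of order $\eps q_j$ in most columns.

For common taxa it pays to control second moments as well. Let
$H\subseteq\{j:\eps q_j\ge\sqrt\ell\}$, possibly empty, and put $D_{jj}=\delta_j$ and
$D_{jk}=\sqrt{q_jq_k\ell}$ for $j\ne k$. We require a symmetric matrix $\Sigma$ with
\begin{equation}\label{eq:cal2}
 \frac1N\sum_iw_i\,\txi_{i,H}\txi_{i,H}^\top\preceq\Sigma,\qquad
 |\Sigma_{jk}-\E^\circ\xi_{\cdot j}\xi_{\cdot k}|\le AD_{jk}\quad(j,k\in H).
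\end{equation}

\begin{algorithm}[H]
\caption{Calibrated Huber--Lasso}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Input:} the data, $\E^\circ$, $(q_j)$, $\eps$, $\tau$, $H$, and constants $A,\Lambda$.
\STATE Find any weights $w$ satisfying \eqref{eq:cal1} and \eqref{eq:cal2}.
\STATE Set $\nu_j=\eps q_j$ for $j\notin H$, $\nu_j=(\eps q_j\sqrt\ell)^{1/2}$ for $j\in H$, and
$\lambda_j=\Lambda(\delta_j+\nu_j)$.
\STATE Return a minimizer $\widehat\beta$ over $\R^p$ of
$F(\beta)=N^{-1}\sum_iw_ih_\tau(\widetilde u_i-\txi_i^\top\beta)+\tau\|\beta\|_\lambda$.
\end{algorithmic}
\end{algorithm}

Step 2 is a linear program if $H=\varnothing$ and a semidefinite program otherwise. Step 4
is convex, and the sparsity $s$ is not an input. To identify the minimax rate, we also
consider an \emph{exhaustive variant}, which is not claimed to be efficient. It takes
$H=\{1,\dots,p\}$ and $\nu=0$, and it replaces \eqref{eq:cal2} by
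\begin{equation}\label{eq:cal3}
 \frac1N\sum_iw_i|\txi_i^\top v|\le\E^\circ|\xi^\top v|+A\|v\|_\delta\qquad\text{for all }v\in\R^p.
\end{equation}
In every variant, $\nu_j\le\eps q_j$.

Filtering the covariates before a Huber fit, as well as differencing, is used by
\citet{PJL20}. Sparse versions with semidefinite constraints like \eqref{eq:cal2} appear in
\citet{SF22} and \citet{LN24}. Calibration to known totals comes from survey sampling
\citep{DS92}. What is new here is the use of the first-moment constraints
\eqref{eq:cal1} against leverage points on a sparse design.

\section{Non-asymptotic Error Analysis}\label{sec:upper}

We impose the following conditions, with a constant $K\ge2$.

\begin{assumption}\label{as:noise}
The clean pairs $(X_i,e_i)$ are i.i.d., $e_i$ is independent of $X_i$, and
$\PP(|e_1-e_2|\le\tau/2)\ge1/2$.
\end{assumption}

\begin{assumption}\label{as:design}
Each sample has a latent state $U_i$, given which $X_{i1},\dots,X_{ip}$ are independent and
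\[
 0\le X_{ij}\le K,\qquad\PP(X_{ij}\ne0\mid U_i)\le q_j\le1,\qquad
 \operatorname{Var}(X_{ij}\mid U_i)\ge q_j/K .
\]
\end{assumption}

\begin{assumption}\label{as:H}
Every unit vector $v$ supported on $H$ satisfies
$\E\exp\{(\xi^\top v)^2/K^2\}\le2$ and $\E(\xi^\top v)^2\le K\sum_jq_jv_j^2$.
\end{assumption}

\begin{rmk}
Assumption~\ref{as:noise} requires neither moments nor symmetry. For $N(0,\sigma^2)$ errors
it holds with $\tau=2\sigma$. In Assumption~\ref{as:design}, the state $U_i$ may contain the
library size and a vector of arbitrarily dependent abundances, and the prevalence of
taxon $j$ lies between $q_j/K^3$ and $q_j$. Assumption~\ref{as:H} is empty when
$H=\varnothing$. It holds, after enlarging $K$, when the taxa in $H$ are independent.
\end{rmk}

In this section, $C$ and $c$ denote positive constants that depend only on $K$. In the
lemmas and proofs we rescale so that $\tau=1$, and we write
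\[
 h=h_1,\qquad\Phi(v)=\sum_jq_jh(v_j),\qquad B=\eps\log(1/\eps)\min\{1,\eps/\qm\}.
\]
The first two lemmas describe the loss on clean data.

\begin{lem}\label{lem:curv}
Under Assumptions~\ref{as:noise} and~\ref{as:design}, there is $c_1\in(0,1]$, depending only
on $K$, such that $\E[h(g-\xi^\top v)-h(g)]\ge c_1\min\{\Phi(v),1\}$ for all $v\in\R^p$.
\end{lem}

\begin{proof}
The quantity $h(g-t)-h(g)+h'(g)t$ is nonnegative. When $|g|\le1/2$, it is at least
$h_{1/2}(t)\ge h(t)/2$. Since $g$ is symmetric and independent of $\xi$, the expectation in
the lemma is at least $\E h(\xi^\top v)/4$.

Write $\xi=X_2-X_1$, condition on $X_1$ and $U_2$, and let $X'$ be a conditionally independent
copy of $X_2$. Put $\zeta_j=(X_{2j}-X_j')v_j/2$. As $h$ is even and convex,
$\E h(\xi^\top v)\ge\E h(\sum_j\zeta_j)$. Since $h(at)\ge\min\{1,a^2\}h(t)$,
Assumption~\ref{as:design} gives $\Psi:=\sum_j\E h(\zeta_j)\ge c\,\Phi(v)$.

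The $\zeta_j$ are independent, and their characteristic functions $\varphi_j$ take values in
$[0,1]$. Let $\psi=\sum_j(1-\varphi_j)$. For $0\le x\le1$ we have $1-\cos xt\le4h(t)$. Hence
$\psi(x)\le4\Psi$ and
\[
 1-\prod_j\varphi_j(x)\ge1-e^{-\psi(x)}\ge\frac{\psi(x)}{1+4\Psi}.
\]
Finally, $\int_0^1(1-\cos xt)x^{-2}\,dx$ lies between two absolute multiples of $h(t)$.
Integrating the last display against $x^{-2}dx$ gives
$\E h(\sum_j\zeta_j)\ge c\Psi/(1+4\Psi)$, which proves the lemma.
\end{proof}

\begin{lem}\label{lem:emp}
Let Assumption~\ref{as:design} hold with $\qm\ge\ell$. Let $f(t,g)$ be $1$-Lipschitz in $t$ with
$f(0,g)=0$, and fix $\rho>0$. With probability at least $1-2p^{-2}$,
\[
 Z:=\sup_{\|v\|_\delta\le\rho}\big|(\PP_N-\E)f(\xi^\top v,g)\big|\le32K\rho .
\]
\end{lem}

\begin{proof}
Let $\sigma_i$ be independent random signs and $\theta=(\log p)/(8K\rho)$. Symmetrization and the
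contraction inequality \citep[Theorem 4.12]{LT91} each cost a factor of two inside a convex
increasing function. Therefore
\[
 \E e^{\theta Z}\le\E\exp\Big\{4\theta\rho\max_j\frac{|\sum_i\sigma_i\xi_{ij}|}{N\delta_j}\Big\}.
\]
The variable $4\theta\rho\,\xi_{ij}/(N\delta_j)$ is bounded by $\sqrt{\ell/q_j}\le1$ and is nonzero with
probability at most $2q_j$. Since $\cosh x\le1+x^2$ on $[-1,1]$, the right side is at most
$2p(1+2\ell)^N\le2p^2$. Markov's inequality completes the proof.
\end{proof}

The next two lemmas concern the zero pattern. Let $n_i(T)=\#\{j\in T:\xi_{ij}\ne0\}$.

\begin{lem}\label{lem:pattern}
Let Assumption~\ref{as:design} hold with $\qm\ge11\ell$. With probability at least $1-6p^{-2}$,
the following hold for all $j$ and all nonempty $T$:
\begin{align}
 \PP_N\,n(\{j\})&\le4q_j,\label{eq:p1}\\
 \PP_N\big(n(T)-1\big)_+&\le20q(T)^2+6|T|\ell\qquad\text{if }q(T)\le1/2,\label{eq:p2}\\
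 \PP_N\big(n(T)-4q(T)-\log(1/\eps)\big)_+&\le\eps+6|T|\ell.\label{eq:p3}
\end{align}
\end{lem}

\begin{proof}
For i.i.d.\ variables $Y_i$, Markov's inequality gives $\PP_NY\le\E e^Y-1+6|T|\ell$ except with
probability $p^{-3|T|}$. These probabilities sum over $T$ to at most $2p^{-2}$. Given the
latent states, $n_i(T)$ is a sum of independent Bernoulli variables with total mean at most
$\mu=2q(T)$. For the three variables in the lemma, $\E e^Y-1$ is therefore at most
\[
 2(e-1)q_j,\qquad\sum_{k\ge2}\frac{e^{k-1}\mu^k}{k!}\le5\mu^2,\qquad\eps\,e^{(e-1)\mu-2\mu}\le\eps,
\]
respectively.
\end{proof}

A taxon that has lost many of its samples may receive a wrong coefficient. This spoils
the remaining samples that contain it, and so may harm further taxa. The next lemma shows
that this cascade stops early. It is an expansion argument in the spirit of \citet{SS96}
and \citet{KKMR22}.

\begin{lem}\label{lem:closure}
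Fix $\kappa\in(0,1)$. Suppose that \eqref{eq:p1}--\eqref{eq:p3} hold and that $\eps$ and $\ell/\qm$ are
sufficiently small in terms of $\kappa$ and $K$. Let $r\in[0,1]^N$ have mean at most $4\eps$. For a
set $J$, put $r_i^J=1$ if $n_i(J)>0$ and $r_i^J=r_i$ otherwise. Then $J$ can be chosen so that,
with $a_j=N^{-1}\sum_ir_i^J|\xi_{ij}|$ and a constant $C'=C'(\kappa,K)$:
\begin{enumerate}
\item[(i)] $r^J$ has mean at most $C'\eps$, and $q(J)\le C'\eps\min\{1,\eps/\qm\}$;
\item[(ii)] $a_j\le\kappa q_j$ for every $j\notin J$;
\item[(iii)] the numbers $a_j'=\big(a_j-C'(\eps q_j+\ell)\big)_+$ satisfy $\sum_ja_j'\le C'\eps\log(1/\eps)$.
\end{enumerate}
\end{lem}

\begin{proof}
Let $\kappa'=\kappa/K$ and start from $J=\varnothing$. As long as some $j\notin J$ satisfies
\begin{equation}\label{eq:add}
 \frac1N\sum_ir_i^J\,\mathbf 1\{\xi_{ij}\ne0\}>\kappa'q_j,
\end{equation}
add one such $j$ to $J$. The final set satisfies (ii).

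We show by induction that $q(J)\le8\eps/\kappa'$ throughout. If this holds before a step, then by
\eqref{eq:p1} the mean of $r^J$ is at most $4\eps+4q(J)\le36\eps/\kappa'$. By \eqref{eq:add}, the
added taxon has $q_j\le36\eps/\kappa'^2$. The enlarged set therefore has
$q(J)\le44\eps/\kappa'^2\le\kappa'/80$. Now sum \eqref{eq:add} over all steps so far. Row $i$
contributes $r_i$ for the first added taxon that it contains and $1$ for each later one.
Hence \eqref{eq:p2} and $|J|\le q(J)/\qm$ give
\[
 \kappa'q(J)\le4\eps+20q(J)^2+6|J|\ell\le4\eps+\tfrac12\kappa'q(J),
\]
which completes the induction. A nonempty $J$ forces $\qm\le8\eps/\kappa'$, so (i) follows.

For any $T$, (i) and \eqref{eq:p3} give
\[
 \sum_{j\in T}a_j\le\frac KN\sum_ir_i^Jn_i(T)\le C'\big\{\eps q(T)+|T|\ell+\eps\log(1/\eps)\big\}
\]
after enlarging $C'$. Taking $T=\{j:a_j'>0\}$ proves (iii).
\end{proof}

We can now state the upper bound. Define
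\[
 R:=\frac{s\log p}{n}+\eps\log(1/\eps)\min\Big\{1,\frac\eps\qm\Big\}+\sum_{j\in S}\frac{\nu_j^2}{q_j}.
\]
The last term equals $\eps^2d$ when $H=\varnothing$. It equals
$\sum_{j\in S}\min\{\eps^2q_j,\eps\sqrt\ell\}$ for the largest admissible $H$, and it vanishes for the
exhaustive variant.

\begin{theorem}\label{thm:upper}
Let Assumptions~\ref{as:noise}--\ref{as:H} hold. There are constants $A,\Lambda,C,c>0$, depending
only on $K$, with the following property. Suppose that $\eps\le c$, $\ell\le c\,\qm$ and $R\le c$. Then
with probability at least $1-Cp^{-2}$, for every corruption of at most $\eps n$ samples, the
calibration constraints are feasible and every output of Algorithm~\ref{alg}, or of its
exhaustive variant, satisfies
\[
 L(\widehat\beta,\beta^*)\le CR .
\]
If also $\eps\le c\,\qm$, then $\sum_jq_jh_1\big((\widehat\beta_j-\beta_j^*)/\tau\big)\le CR$, and this remains
true if $F$ is minimized over $\mathcal B$.
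\end{theorem}

\begin{proof}
Put $\kappa=c_1/20$. We will choose $\Lambda$ large, then a large constant $C_*$, and finally $c$
small. Until the last step, $C$ does not depend on $\Lambda$ or $C_*$. Define
\[
 M(v)=\Phi(v)+\|v\|_\lambda,\qquad M_0=C_*R\le1,\qquad\rho=\frac{M_0}{\Lambda},\qquad
 t_0^2=2K^2M_0\min\Big\{\frac1\eps,\frac{\log(1/\eps)}{\qm}\Big\}.
\]

\emph{Step 1: the good event.} We apply Lemma~\ref{lem:pattern}, and we apply
Lemma~\ref{lem:emp} at radius $\rho$ to the four functions
\[
 h(g-t)-h(g),\qquad|t|,\qquad(|t|-t_0)_+,\qquad\min\{t^2,t_0^2\}/(2t_0).
\]
By homogeneity, the second function gives
\begin{equation}\label{eq:c1}
 \big|(\PP_N-\E)|\xi^\top v|\big|\le C\|v\|_\delta\qquad\text{for all }v.
\end{equation}
For $j\ne k$, the product $\xi_{ij}\xi_{ik}$ is bounded by $K^2$ and is nonzero with probability at
most $4q_jq_k$. When \eqref{eq:cal2} is used, $q_j\ge\sqrt\ell$ on $H$. Bernstein's inequality and a
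union bound then give
\begin{equation}\label{eq:c2}
 |(\PP_N-\E)\xi_{\cdot j}\xi_{\cdot k}|\le CD_{jk}\qquad(j,k\in H).
\end{equation}
The bounds \eqref{eq:c1} and \eqref{eq:c2} hold for a reference sample too. Together, these
events have probability at least $1-Cp^{-2}$, and we work on them from now on. Take $A$ to
be twice the larger constant in \eqref{eq:c1} and \eqref{eq:c2}. Then $w_i=\mathbf 1\{i\notin O\}$ and
$\Sigma=\PP_N\xi_H\xi_H^\top$ are feasible.

Let $w$ be any feasible weights, and put $r_i=1-w_i\mathbf 1\{i\notin O\}$. The mean of $r$ is at most
$4\eps$. Subtracting the contribution of the rows outside $O$ from \eqref{eq:cal1} gives
\begin{equation}\label{eq:swap}
 \frac1N\sum_{i\in O}w_i|\txi_i^\top v|\le\frac1N\sum_ir_i|\xi_i^\top v|+2A\|v\|_\delta
\end{equation}
for every coordinate vector $v$. Under \eqref{eq:cal3}, the same holds for every $v$. Let $J$,
$a_j$ and $a_j'$ be as in Lemma~\ref{lem:closure}.

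\emph{Step 2: a basic inequality.} Let $\beta^\circ$ agree with $\widehat\beta$ on $J$ and with $\beta^*$ off
$J$. We claim that
\begin{equation}\label{eq:claim}
 M(\widehat\beta-\beta^\circ)\le M_0.
\end{equation}
Suppose not. As in \citet{vdG08}, shrink $\widehat\beta-\beta^\circ$ to a vector $\Delta$ with $M(\Delta)=M_0$.
By convexity, $F(\beta^\circ+\Delta)\le F(\beta^\circ)$. Moreover, $\Delta_J=0$ and
$\|\Delta\|_\delta+\|\Delta\|_\nu\le\rho$.

If $i\notin O$ and $n_i(J)=0$, then row $i$ has weight $1-r_i$ and its residual at $\beta^\circ$ is $g_i$.
For all other rows $r_i^J=1$, and we use only that $h$ is $1$-Lipschitz. This gives
\begin{equation}\label{eq:basic}
 \PP_N\big[h(g-\xi^\top\Delta)-h(g)\big]+\|\Delta\|_\lambda\le2\|\Delta_S\|_\lambda+I(\Delta),
\end{equation}
where $I$ is the seminorm
\[
 I(v)=\frac2N\sum_ir_i^J|\xi_i^\top v|+\frac1N\sum_{i\in O}w_i|\txi_i^\top v|.
\]
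By Lemmas~\ref{lem:curv} and~\ref{lem:emp}, the left side of \eqref{eq:basic} is at least
$c_1M_0-C\rho$.

The conjugate of $h$ equals $x^2/2$ on $[-1,1]$. Hence
\begin{equation}\label{eq:young}
 a|t|\le\kappa q\,h(t)+\frac{a^2}{2\kappa q}\qquad\text{whenever }0\le a\le\kappa q .
\end{equation}
For small $c$ we have $\lambda_j\le\kappa q_j$, and so
\begin{equation}\label{eq:pen}
 2\|\Delta_S\|_\lambda\le2\kappa M_0+C\Lambda^2R .
\end{equation}
To bound $I(\Delta)$, write $\Delta=\Delta'+v$, where $v$ keeps the coordinates $j\in H$ with
$|\Delta_j|\le1$.

\emph{Step 3: the coordinates in $\Delta'$.} The triangle inequality and \eqref{eq:swap} give
$I(\Delta')\le3\sum_ja_j|\Delta_j'|+C\rho$. If $j\in H$ and $|\Delta_j|>1$, then
$a_j|\Delta_j|\le2\kappa q_jh(\Delta_j)$ by Lemma~\ref{lem:closure}(ii). If $j\notin H$, then
$a_j\le C(\nu_j+\delta_j)+a_j'$, and we apply \eqref{eq:young} to $a_j'|\Delta_j|$. For $j\notin J$ we have
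$a_j'\le a_j\le\min\{\kappa q_j,C\eps\}$. Lemma~\ref{lem:closure}(iii) thus gives
\[
 \sum_{j\notin J}\frac{a_j'^2}{q_j}\le C\min\Big\{1,\frac\eps\qm\Big\}\sum_ja_j'\le CB .
\]
Consequently,
\begin{equation}\label{eq:I1}
 I(\Delta')\le6\kappa M_0+C\rho+CR .
\end{equation}

\emph{Step 4: the coordinates in $v$.} Here $\sum_jq_jv_j^2\le2M_0$. We first check that
\begin{equation}\label{eq:tail}
 \E\big((\xi^\top v)^2-t_0^2\big)_+\le\eps t_0^2,\qquad(\eps t_0)^2\le CM_0R .
\end{equation}
The second bound follows from the definition of $t_0$. If the minimum in that definition is
$1/\eps$, the first bound follows from $\E(\xi^\top v)^2\le2KM_0$. Otherwise, put
$V=2K^2M_0/\qm\ge K^2\|v\|_2^2$. Assumption~\ref{as:H} bounds the expectation by
$2Ve^{-t_0^2/V}=2V\eps\le\eps t_0^2$.

For the exhaustive variant, we use \eqref{eq:swap}, the inequality $|t|\le t_0+(|t|-t_0)_+$ and
Step 1. They give
\[
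 I(v)\le C\eps t_0+3\E(|\xi^\top v|-t_0)_++C\rho\le C\eps t_0+C\rho,
\]
where we used $(|t|-t_0)_+\le(t^2-t_0^2)_+/t_0$.

For Algorithm~\ref{alg}, let $\Theta=\sum_{j,k}D_{jk}|v_j||v_k|$. Then
\[
 \eps\Theta\le\|v\|_\nu^2+2M_0\,\eps\sqrt{\ell/\qm}\le\rho^2+2M_0R,
\]
because $\eps\sqrt{\ell/\qm}\le\min\{\eps,\eps^2/\qm+\ell\}\le R$. Since
$(t^2-t_0^2)_+=t^2-\min\{t^2,t_0^2\}$, Step 1 and \eqref{eq:tail} yield
\[
 \frac1N\sum_ir_i^J(\xi_i^\top v)^2\le C\eps t_0^2+\PP_N\big((\xi^\top v)^2-t_0^2\big)_+
 \le C(\eps t_0^2+\Theta+t_0\rho).
\]
Furthermore, \eqref{eq:cal2} and \eqref{eq:c2} give
\[
 \frac1N\sum_{i\in O}w_i(\txi_i^\top v)^2\le\frac1N\sum_ir_i(\xi_i^\top v)^2+2A\Theta .
\]
Both sums in $I(v)$ have total weight at most $C\eps$. By the Cauchy--Schwarz inequality,
$I(v)^2\le C\eps(\eps t_0^2+\Theta+t_0\rho)\le C(M_0R+\rho^2)$. Thus, for either variant,
\begin{equation}\label{eq:I2}
 I(v)\le C\sqrt{M_0R}+C\rho\le\kappa M_0+CR+C\rho .
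\end{equation}

\emph{Step 5: conclusion.} Inserting \eqref{eq:pen}, \eqref{eq:I1} and \eqref{eq:I2} into
\eqref{eq:basic} and dividing by $M_0$, we obtain
\[
 c_1\le9\kappa+C/\Lambda+C\Lambda^2/C_* .
\]
This is false once $\Lambda$ and then $C_*$ are large, which proves \eqref{eq:claim}. Since
$\min\{t^2,1\}\le2h(t)$, it follows that $L(\widehat\beta,\beta^*)\le2M_0+q(J)\le CR$.

If $\eps\le c\,\qm$, then Lemma~\ref{lem:closure}(i) forces $J=\varnothing$. In that case
$\beta^\circ=\beta^*\in\mathcal B$, so the argument also applies to the minimizer over $\mathcal B$, and
\eqref{eq:claim} gives $\Phi(\widehat\beta-\beta^*)\le M_0$.
\end{proof}

\section{Lower Bounds}\label{sec:lower}

We now work in a \emph{benchmark model}. The $X_{ij}$ are independent Bernoulli$(q)$
variables with known $q\le1/2$, the errors are $N(0,1)$, $\beta_0=0$ and $\tau=2$. This corresponds
to counts in $\{0,1\}$ and $c_0=1/e$; another pseudocount only rescales $\beta^*$.
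Assumptions~\ref{as:noise}--\ref{as:H} hold for every $H$ with $q_j=q$ and $K=4$. Throughout,
$s$ is even, $p\ge s^3$, $p$ is sufficiently large, and $d=qs$.

Fix at least $p/3$ disjoint pairs of taxa, each inside one subcomposition. Let
$\mathcal V\subset\mathcal B$ consist of the vectors that equal $(1,-1)$ or $(-1,1)$ on $s/2$ of these pairs
and vanish elsewhere.

\subsection{Arbitrary Estimators}

The first bound combines the standard arguments of \citet{RWY11} and \citet{CGR18}.

\begin{theorem}\label{thm:minimax}
In the benchmark model, for every estimator there are an $s$-sparse $\beta^*\in\mathcal B$ and an
adversary such that, with probability at least $1/4$,
\[
 L(\widehat\beta,\beta^*)\ge c\min\Big\{d,\ \frac{s\log p}{n}+\eps\min\Big\{1,\frac\eps q\Big\}\Big\}.
\]
\end{theorem}

\begin{proof}
Let $k=s/2$. A fraction at most $2^k(3k/p)^{k/2}$ of $\mathcal V$ shares more than $k/2$ pairs with a
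given element. Greedy selection therefore gives at least $p^{s/8}$ elements, any two of which
differ in at least $s$ coordinates. Multiply them by $b$, where $b^2=c\min\{1,\ell/q\}$. Their
mutual losses are at least $qsb^2/4$. Since the vectors sum to zero, the Kullback--Leibler
divergences between the samples are at most $2nqsb^2$. Fano's inequality gives the lower
bound $c\min\{d,s\ell\}$.

Next let $b=\min\{1,\eps/(2q)\}$ and $k=\min\{s/2,\max\{1,\lfloor\eps/(2q)\rfloor\}\}$. Let $\beta'$ equal
$(b,-b)$ on $k$ pairs and vanish elsewhere. The laws of one observation under $0$ and $\beta'$
are within total variation distance $\E|X^\top\beta'|/2\le kqb\le\eps/2$. The two samples can thus be
coupled to differ in at most $\eps n$ rows with probability at least $1/2$. On this event the
adversary turns one into the other. Since $L(0,\beta')=kqb^2/2\ge c\min\{d,\eps,\eps^2/q\}$ and $\sqrt L$
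is a metric, this gives the second term.
\end{proof}

\subsection{Statistical Query Algorithms}

\begin{definition}[\citealp{FGRVX17}]
Let $Q$ be a law of $(X,y)$. Given a function $f$ with values in $[0,1]$, a $\mathrm{VSTAT}(n)$
oracle for $Q$ returns a number within $\max\{1/n,\sqrt{Qf(1-Qf)/n}\}$ of $Qf=\E_Qf$. A
statistical query algorithm accesses $Q$ only through adaptive calls to such an oracle.
\end{definition}

Here $n$ plays the role of the sample size, and the number of queries stands for the
running time. Hiding a signal by matching moments goes back to \citet{DKS17} and
\citet{DKS19}. For a sparse design we match, exactly, the joint law of the response with each
single taxon. The last step of the proof is a moment argument of the kind used by
\citet{BBHLS21}.

\begin{theorem}\label{thm:sq}
For every $D\ge1$ there is $c_D\in(0,1)$ such that the following holds in the benchmark model. Let
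\[
 \Gamma=\min\{\eps^2q,\ \eps/\sqrt n\},
\]
and let $b>0$ satisfy $\min\{qb^2,1/s\}\le c_D\Gamma$. Consider any algorithm making at most $p^D$
queries to $\mathrm{VSTAT}(n)$. There are $\beta^*\in b\mathcal V$, a law $Q$ within total variation distance $\eps$
of the clean law, and an oracle for $Q$, such that with probability at least $1/3$,
\[
 L(\widehat\beta,\beta^*)\ge\frac d2\min\Big\{\frac{b^2}{4},1\Big\}.
\]
In particular, a loss of at least $c_Ds\Gamma/8$ can always be forced, and a loss of at least $d/2$
can be forced when $s\Gamma\ge1/c_D$.

If the prevalences are instead unknown numbers in $[q/2,q]$, the same holds, for a suitable
choice of them, with $\Gamma$ replaced by
\[
 \Gamma'=\min\{\eps^2,\ \eps/\sqrt n,\ q\}/\log^2(1/\eps).
\]
\end{theorem}

\begin{proof}
All constants $C,C_1,C_2\ge1$ below are absolute. Let $\theta^2=\min\{b^2,1/(qs)\}$. For the first
assertion put $\eta=0$. For the second put $\eta=3eC_1\theta\log(1/\eps)$, with $C_1$ from
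\eqref{eq:post}. In both cases, $\omega=\theta+\eta$ satisfies
\begin{equation}\label{eq:omega}
 q\omega^2\le Cc_D\min\{\eps^2,\eps/\sqrt n,q\},
\end{equation}
so we may assume $\omega\le1/4$.

For $v\in\mathcal V$ with support $S$, let $P_v$ be the clean law with $\beta^*=bv$, prevalence
$\bar q=(1-\eta)q$ on $S$, and prevalence $q$ elsewhere. The marginal law of $y$ does not depend on
$v$. Let $P_0$ be its product with Bernoulli$(q)^{\otimes p}$. Put
$\chi_j=(X_j-q)/\sqrt{q(1-q)}$ and $\chi_T=\prod_{j\in T}\chi_j$. Define $\bar\chi_j$ and $\bar\chi_T$ in the same
way with $\bar q$.

\emph{Step 1: what the response reveals about a few taxa.} For $j\in S$, let
$\bar\alpha_j(y)=P_v(X_j=1\mid y)/\bar q-1$. This depends on $j$ only through the sign of $v_j$. We claim
that, with norms taken over the law of $y$,
\begin{equation}\label{eq:post}
 \|\bar\alpha_j\|_m\le C_1m\theta\quad(1\le m\le1/\theta),\qquad
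 \|\E_{P_v}[\bar\chi_T\mid y]\|_2\le C2^{|T|}q\theta^2\quad(T\subseteq S,\ |T|\ge2).
\end{equation}

Suppose first that $\theta=b$. Condition also on all coordinates other than $X_j$; by Jensen's
inequality this can only increase the norm. It amounts to observing $y'=bv_jX_j+e$. Bayes'
formula gives
\[
 |P_v(X_j=1\mid y')/\bar q-1|\le|e^{bv_jy'-b^2/2}-1|.
\]
The exponent is at most $b|e|+b^2/2$ in magnitude, and the first bound follows.

For the second bound, pick distinct $j,k\in T$ and condition also on all other coordinates.
They are independent of $y'=b(v_jX_j+v_kX_k)+e$, so the squared norm is at most
$\E(\E[\bar\chi_j\bar\chi_k\mid y'])^2$. Let $\phi$ be the standard normal density. The density of $y'$ is at
least $\phi/4$, so this expectation is at most
\[
 4q^2\int\frac{\{\phi(t-bv_j-bv_k)-\phi(t-bv_j)-\phi(t-bv_k)+\phi(t)\}^2}{\phi(t)}\,dt\le Cq^2b^4 .
\]
Here we bounded the second difference by $b^2\sup_{|x|\le2}|\phi''(t-x)|$.

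Suppose next that $\theta^2=1/(qs)$, so that $qs\ge16$. Taxa with the same sign are exchangeable
given $y$. Hence $\bar\alpha_j=\E[Y/\E Y-1\mid y]$, where $Y\sim\mathrm{Bin}(s/2,\bar q)$ counts the present
taxa with the sign of $v_j$. Bernstein's inequality gives the first bound.

Now let $T$ contain $k_+$ positive and $k_-$ negative taxa. There are
$G=\binom{s/2}{k_+}\binom{s/2}{k_-}$ such sets. Their functions $\bar\chi_T$ are orthonormal and have
the same conditional expectation. Jensen's inequality applied to their average gives
$\|\E[\bar\chi_T\mid y]\|_2^2\le1/G$. For $0\le k\le s/2$ we have
$2^k\binom{s/2}{k}\ge s^{\min\{k,2\}}/C$. Therefore $1/G\le C2^{|T|}/s^2$. Since $1/s=q\theta^2$,
this proves \eqref{eq:post}.

We have $\chi_j=a\bar\chi_j-\eta\sqrt{q/(1-q)}$ with $0<a\le1$, and
$\|\E[\bar\chi_j\mid y]\|_2\le C\sqrt q\,\theta$. Expanding the product $\chi_T$ therefore gives
\begin{equation}\label{eq:inlier}
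 \|\E_{P_v}[\chi_T\mid y]\|_2\le C^{|T|}q\omega^2\qquad(T\subseteq S,\ |T|\ge2).
\end{equation}

\emph{Step 2: the adversary.} For $j\in S$, let
$\alpha_j=P_v(X_j=1\mid y)/q-1=(1-\eta)\bar\alpha_j-\eta$. Define
\[
 \alpha^*=\max_{j\in S}|\alpha_j|,\qquad\alpha^+=\max_{j\in S}(\alpha_j)_+,\qquad
 \gamma(y)=\eps/2+\alpha^++2\sqrt q\,\alpha^* .
\]
Each maximum is over two functions, so $\|\alpha^*\|_4\le C\omega$. Let $\Pi_y$ be the product law on
$\{0,1\}^p$ with success probability $q(1-\alpha_j/\gamma)$ for $j\in S$ and $q$ elsewhere. These
probabilities lie in $[0,q+\sqrt q/2]\subset[0,1]$. Keep the marginal law of $y$ and set
\[
 Q_v(\cdot\mid y)=\frac{P_v(\cdot\mid y)+\gamma(y)\Pi_y}{1+\gamma(y)}.
\]

The total variation distance between $Q_v$ and $P_v$ is at most $\E\gamma$. For small $c_D$,
\eqref{eq:omega} gives $2\sqrt q\,\E\alpha^*\le\eps/4$. In the first assertion $\theta\le\sqrt{c_D}\,\eps$, so
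$\E\alpha^+\le2C_1\theta\le\eps/4$. In the second, take $m=3\log(1/\eps)$. Then
$(\alpha_j)_+\le\eta(|\bar\alpha_j|/\eta)^m$, and \eqref{eq:post} gives $\E\alpha^+\le2\eta e^{-m}\le\eps/4$. Thus
$\E\gamma\le\eps$ in both cases.

Write $dQ_v/dP_0=1+\Xi_v$, where
\[
 \Xi_v=\sum_{T\ne\varnothing}c_T^v(y)\chi_T(X),\qquad c_T^v=\E_{Q_v}[\chi_T\mid y].
\]
The coefficient $c_T^v$ vanishes unless $T\subseteq S$. By construction, it also vanishes when $|T|=1$.
Under $\Pi_y$ we have $|\E\chi_j|\le\sqrt{2q}\,\alpha^*/\gamma\le1$. For $|T|\ge2$, the contribution of $\Pi_y$ to
$c_T^v$ is therefore at most $2q(\alpha^*)^2/\gamma\le4q(\alpha^*)^2/\eps$ in magnitude. With
\eqref{eq:inlier}, this gives $\|c_T^v\|_2\le C^{|T|}q\omega^2/\eps$. If $v$ and $v'$ share $k$ pairs,
orthonormality in $L^2(P_0)$ yields
\begin{equation}\label{eq:corr}
 |\langle\Xi_v,\Xi_{v'}\rangle|\le\zeta\,C_2^{\,k},\qquad
 \zeta:=\frac{q^2\omega^4}{\eps^2}\le\frac{Cc_D^2}{n},
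\end{equation}
where we may take $C_2\ge2$.

\emph{Step 3: queries.} Draw $v$ and $v'$ independently and uniformly from $\mathcal V$. Their overlap
$k$ satisfies $\E\binom ki\le(s^2/p)^i/i!$, and hence $\E x^k\le\exp(xs^2/p)$ for $x\ge1$. Let $t$ be the
largest even integer with $C_2^{\,t}\le p^{1/3}$, so that $t$ is of order $\log p$. Since $p\ge s^3$,
\eqref{eq:corr} gives $\E\langle\Xi_v,\Xi_{v'}\rangle^t\le e\zeta^t$. For a query $f$ and $f_0=f-P_0f$, the
Cauchy--Schwarz inequality gives
\[
 \E_v(Q_vf-P_0f)^t=\big\langle f_0^{\otimes t},\E_v\Xi_v^{\otimes t}\big\rangle
 \le\sqrt e\,\|f_0\|_2^t\,\zeta^{t/2}.
\]
Put $x=|Q_vf-P_0f|$. By Markov's inequality, $x^2\le\|f_0\|_2^2/(2n)$ except with probability
$\sqrt e\,(2n\zeta)^{t/2}$. This probability is at most $p^{-D}/10$ when $c_D$ is small. Moreover,
\[
 \|f_0\|_2^2\le P_0f(1-P_0f)\le Q_vf(1-Q_vf)+x .
\]
So $x^2\le\|f_0\|_2^2/(2n)$ implies that $x\le1/n$ or $x^2\le Q_vf(1-Q_vf)/n$. In either case $P_0f$ is
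a valid answer for $Q_v$.

Let the oracle return $P_0f$ whenever this is valid, and $Q_vf$ otherwise. With probability at
least $9/10$, the algorithm then behaves as in the run where every answer is $P_0f$. The output
$\widetilde\beta$ of that run is independent of $v$. Coordinate by coordinate,
\[
 L(\widetilde\beta,bv)+L(\widetilde\beta,-bv)\ge d\min\{b^2/4,1\},
\]
and $v$ and $-v$ are equally likely. The asserted loss therefore occurs with probability at
least $1/2-1/10$ on average over $v$, and hence for some $v$. The two particular cases follow by
taking $b^2=c_D\Gamma/q$ and $b=2$, and likewise for $\Gamma'$.
\end{proof}

\subsection{The Statistical--Computational Trade-off}

Theorems~\ref{thm:upper}--\ref{thm:sq} establish \eqref{eq:tradeoff}. We record three
consequences. Below, ``query algorithm'' means one with at most $p^D$ queries, for fixed $D$.

\begin{cor}\label{cor}
Consider the benchmark model with $d\ge1$, $n\ge Cs\log p$ and $\eps\le c$, and put $\mu=\max\{q,\eps\}$.
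\begin{enumerate}
\item[(a)] If $d\mu\le1$, Algorithm~\ref{alg} with $H=\varnothing$ is minimax optimal up to a factor of
order $\log(1/\eps)$, for every such $n$.
\item[(b)] At $n=2\lceil s\mu\eps^{-2}\log p\rceil$, the loss of query algorithms exceeds the minimax rate by
a factor of at least $\min\{d\mu,\sqrt{s\mu}\}\ge\min\{d\mu,\sqrt{d\mu}\}$, up to constants and logarithms.
\item[(c)] Let $n\le s/q$. If $\eps\le c/\sqrt d$, Algorithm~\ref{alg} with $H=\varnothing$ has loss at most
$1/10$ with high probability. If $\eps\ge1/(c_D\sqrt d)$, query algorithms can be forced to have loss
at least $d/2$, although the exhaustive variant still has loss at most $1/10$.
\end{enumerate}
\end{cor}

\begin{proof}
The condition $\ell\le cq$ follows from $d\ge1$ and $n\ge Cs\log p$. Also
$\eps\min\{1,\eps/q\}=\eps^2/\mu$. In (a), $\eps^2d\le\eps^2/\mu$, so Theorems~\ref{thm:upper}
and~\ref{thm:minimax} match. In (b), the exhaustive variant has loss at most
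$C\eps^2\log(1/\eps)/\mu$, while $s\Gamma$ is of order $\eps^2\min\{d,\sqrt{s/(\mu\log p)}\}$. In (c), the upper
bounds follow from Theorem~\ref{thm:upper}. The lower bound follows from Theorem~\ref{thm:sq},
since $s\Gamma\ge\min\{\eps^2d,\eps\sqrt d\}$.
\end{proof}

\begin{rmk}[Marginal information is needed]
Take $\eps=q=s^{-1/2}$ and $n\asymp s^{3/2}\log p$. With known marginals, Algorithm~\ref{alg} attains the
minimax rate $s^{-1/2}$, up to logarithms. If the prevalences are known only up to a factor of
two, Theorem~\ref{thm:sq} forces a loss of order $s\Gamma'$, which is $s^{-1/4}$ up to logarithms.
\end{rmk}

\begin{rmk}[Weights are needed]
The unweighted estimator \eqref{eq:hxx} breaks down once $\eps\ge80\sqrt{q/s}$, for every $\lambda$ and
every fixed $\tau$. Let $\beta^*=bv$ with $v\in\mathcal V$, and let $\eps n$ be an integer. Replace $\eps n$ samples by
$(x,0)$, where $x$ indicates the positive coordinates of $v$. With probability at least $0.9$, the
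clean responses satisfy $n^{-1}\sum_i|y_i|\le10(b\sqrt d+1)$. Comparing the objective at $\widehat\beta$ with
its value at $0$ gives, for large $b$,
\[
 |x^\top\widehat\beta|\le\tau/2+10(b\sqrt d+1)/\eps\le bs/4 .
\]
Since $x^\top\beta^*=bs/2$, we get $\|\widehat\beta-\beta^*\|_2\ge\|\beta^*\|_2/3$. In contrast, when $d\ge1$ and
$n\ge Cs\log p$, the last part of Theorem~\ref{thm:upper} bounds the Euclidean error of the
calibrated estimator, independently of $b$, for all $\eps\le c\min\{q,d^{-1/2}\}$. This range is larger
by a factor of order $\min\{\sqrt d,1/q\}$.
\end{rmk}

\section{Conclusions}\label{sec:concl}

In this paper, we determined how zeros affect robust sparse log-contrast regression with
leverage points. At a nearly linear sample size, the corruption fraction that can be handled
efficiently is governed by the number of active taxa present in one sample. Calibration to
reference marginals, followed by the Huber--Lasso, attains this fraction. With second-moment
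constraints on the common taxa, it attains the trade-off \eqref{eq:tradeoff} up to logarithms.

The results have three limitations. The computational lower bound holds in the statistical
query model with $p\ge s^3$, so it is evidence of hardness and not a proof for all
polynomial-time algorithms. The lower bounds treat equal prevalences, although the upper bound
does not need this. Finally, the estimator takes $\tau$ and an upper bound on the corruption
fraction as inputs, and its constants have been neither optimized nor tested numerically.

\end{document}
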